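# Exact Capacity Region of Random Two-User Interference Channels with Large, Unequal Output Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete memoryless interference channels with input alphabets of size $n$ and output alphabets of sizes $\lceil\gamma_j n\rceil$. The transition matrix is obtained by normalizing the rows of an array of i.i.d. nonnegative, nonconstant weights with all moments finite. Exponential weights give the uniform distribution on the set of all such channels. For two users and $\gamma_1\ne\gamma_2$, we prove that with probability tending to one the capacity region is *exactly* the time-division triangle $R_1/C_1+R_2/C_2\le1$, where $C_j$ are the single-user capacities. For $\gamma_1=\gamma_2$ this fails: rate splitting beats time division by a relative amount of order $\sqrt{\ln n/n}$. For any fixed number of users and any $\gamma_j$, no scheme gains more than this order, even if the transmitters cooperate.

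## 1. Introduction

The interference channel [1] is the basic model of independent links that share a medium. There are $K$ transmitters and $K$ receivers. Transmitter $j$ encodes its own message at rate $R_j$, and receiver $j$ must decode it with vanishing average error probability. The channel is a stochastic matrix $\mathsf W_{x,y}$ with $x=(x_1,\dots,x_K)$ and $y=(y_1,\dots,y_K)$. Its capacity region $\mathcal C(\mathsf W)$ is the closure of the set of achievable rate tuples [2].

Let $C_j$ be the capacity of link $j$ when the other transmitters send the constant letters most favourable to it. By taking turns, the users achieve all rates with
$$\sum_{j=1}^K \frac{R_j}{C_j}\le1. \tag{1}$$
Even for $K=2$, no computable description of $\mathcal C(\mathsf W)$ is known in general, and the Han–Kobayashi inner bound [3] is not always tight [4]. The region has been found under special hypotheses, such as strong interference [5] and certain deterministic [6] or degraded [7] structures.

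In this paper we ask for the capacity region of a *typical* interference channel. We use the ensemble of Sutter, Sutter and Lygeros [8], who normalize the rows of an array of i.i.d. copies of a weight $V$. They show under a moment condition that the point-to-point capacity converges to $\mathrm{Ent}(V)/\mathbb E[V]$, where $\mathrm{Ent}(V)=\mathbb E[V\ln V]-\mathbb E[V]\ln\mathbb E[V]$. Their analysis starts from Shannon's formula, which has no known counterpart here.

We take inputs of size $n$, outputs of size proportional to $n$, and nonconstant weights with all moments finite. Three statements then hold with probability tending to one.

- For two users whose output sizes have different proportionality constants, (1) is the capacity region, with no error term (Theorem 2.3).
- For two users with equal constants, (1) is not the capacity region (Theorem 3.1).
- For any fixed number of users, (1) is correct up to a factor $1+O(\sqrt{\ln n/n})$ (Theorem 4.1).

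Earlier work on random interference networks treats Gaussian links and lets the number of users grow [9]. Time division is known to be optimal to first order at low power [10], and in degrees of freedom for certain fading networks without transmitter channel knowledge [11]. Theorem 4.1 is a result of this kind. In the low-power Gaussian case, time division generally loses at the next order [10], so first-order optimality does not suggest Theorem 2.3. We know of no earlier exact determination of the capacity region for most interference channels with given large alphabets.

The converse uses several known ideas: an auxiliary receiver [12], the letter-by-letter comparison of channels [13], interpolation by erasures [14], and the principle that a little side information nearly decouples a random vector [15]. The new step is a single-letter bound whose error terms vanish at the time-division strategies (Proposition 2.11).

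*Notation.*— Information is measured in nats, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $e_x$ for the point mass at $x$. "W.h.p." means with probability tending to one as $n\to\infty$. All $O$ and $o$ terms are uniform in input distributions, auxiliary variables and blocklength. We set
$$\delta=\sqrt{\ln n/n},\qquad \eta=n^{-1/20},\qquad \zeta=n^{-3/5},\qquad k=\lceil n^{2/3}\rceil,$$
so that $\zeta\ll\delta\ll\eta$. For a distribution $p$, let $\varepsilon(p)=1-\max_a p_a$, and let $\ell(p)\le\varepsilon(p)$ be the mass outside its $k$ most likely letters. We call $p$ *flat* if $\|p\|^2\le n^{-1/2}\ln^3n$, and *concentrated* if $\|p\|^2>1/\ln n$.

*Structure.*— Section 2 determines the capacity region. Section 3 treats equal output alphabets, and Section 4 any number of users. The appendices contain the probabilistic estimates and the single-letter optimization.

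## 2. Capacity Region

Fix $K\ge2$. Let $\mathcal X=[n]^K$, $\mathcal Y=[m_1]\times\dots\times[m_K]$ and $m=|\mathcal Y|$. Given i.i.d. copies $V_{x,y}$ of $V$, put $\mathsf W_{x,y}=V_{x,y}/\sum_{y'}V_{x,y'}$, with an all-zero row replaced by the uniform one. The marginal channel from $\mathcal X$ to receiver $j$ is denoted by $\mathsf W_j$.

**Assumption 2.1.** $V$ is nonnegative, is not almost surely constant, and has finite moments of all orders.

**Assumption 2.2.** $m_j=\lceil\gamma_jn\rceil$ for constants $\gamma_j>0$.

Define
$$v=\frac{\mathrm{Var}[V]}{\mathbb E[V]^2},\qquad c_j=\frac{v\,m_j}{2m},\qquad \delta_j=\sqrt{\frac{2\ln n}{m_j}}.$$

**Theorem 2.3** (Exact capacity region). *Let $K=2$ and $\gamma_1\ne\gamma_2$. Under Assumptions 2.1 and 2.2, w.h.p.*
$$\mathcal C(\mathsf W)=\Big\{(R_1,R_2)\in\mathbb R_{\ge0}^2:\ \frac{R_1}{C_1}+\frac{R_2}{C_2}\le1\Big\},\qquad C_j=c_j\big(1+\delta_j+o(\delta)\big).$$

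*Proof.* See Section 2A. ∎

**Corollary 2.4** (Almost all channels). *Let $\gamma_1\neq\gamma_2$. Among all two-user interference channels with input sizes $n$ and output sizes $\lceil\gamma_jn\rceil$, those whose capacity region is (1) fill a fraction $1-o(1)$ of the Lebesgue volume.*

*Proof.* For exponential $V$, the rows of $\mathsf W$ are independent and uniform on the simplex. ∎

**Remark 2.5** (Size of the rates). The weights of $\mathsf W_j$ are sums $\bar V$ of $m/m_j$ copies of $V$, and $c_j$ is the leading term of the expression $\mathrm{Ent}(\bar V)/\mathbb E[\bar V]$ from [8]. Rates of order $1/n$ are therefore a feature of almost every two-user channel of these sizes.

**Remark 2.6** (The interference is not strong). If $\gamma_1>\gamma_2$, equation (3) below gives $I(X_1;Y_2|X_2)<I(X_1;Y_1|X_2)$ for all independent inputs with nonconstant $X_1$. Hence [5] does not apply.

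**Example 2.7** (Exponential and lognormal weights). For exponential weights $v=1$, so $C_1\sim1/(2m_2)$ and $C_2\sim1/(2m_1)$. If $\ln V$ is Gaussian with variance $s^2>0$, both values are multiplied by $e^{s^2}-1$.

We first explain informally why the theorem holds. The rows of $\mathsf W_j$ deviate from the uniform distribution in nearly orthogonal directions, so $I(P,\mathsf W_j)\approx c_j(1-\|P\|^2)$. Suppose the inputs have laws $p$ and $q$, the stronger receiver removes the interference, and the weaker one treats it as noise. Then $R_1/c_1+R_2/c_2\approx1-\|p\|^2\|q\|^2$, so many schemes tie with time division to first order.

Fluctuations of relative size $\delta$ break the tie. A lone user can select its best $n^{1/2+o(1)}$ letters. Two active users are confined to a product set, over which the fluctuations partly average out. The main difficulty is to prove that codes with memory cannot recover this loss.

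### A. Proof of Theorem 2.3

Define vectors $w^j_x\in\mathbb R^{m_j}$ and symmetric matrices $G^j$ by
$$m_j\mathsf W_j(\cdot|x)=\mathbf 1+\sqrt{2c_jm_j}\;w^j_x,\qquad \langle w^j_x,w^j_{x'}\rangle=\mathbb 1\{x=x'\}+\delta_jG^j_{x,x'}.$$
Write $w^j_f=\sum_xf_xw^j_x$ and $\phi_j(P)=\ln m_j-H(P\mathsf W_j)$. For $K=2$ and a law $q$ of the second input, put
$$G^{j,q}_{a,a'}=\sum_bq_b\,G^j_{(a,b),(a',b)},\qquad \|G^q\|_J^2=\sum_{j=1}^2\sum_{a,a'\in J}(G^{j,q}_{a,a'})^2 .$$
The next three lemmas hold for all values of the $\gamma_j$.

**Lemma 2.8** (Typical channels). *There is a sequence $L_n\to\infty$ such that w.h.p. the following hold for every $j$.*

1. *All entries of $G^j$ are $O(1)$.*
2. *$\phi_j(P)=c_j(\|w^j_P\|^2+r_j(P))$, where $|r_j|\le\zeta$ and $r_j$ is $\zeta$-Lipschitz for $\|\cdot\|_1$. Moreover, $D(P\mathsf W_j\|P'\mathsf W_j)=(1+O(\eta))\,c_j\|w^j_{P-P'}\|^2$.*
3. *For all $f\in\mathbb R^{\mathcal X}$ and all $J\subset\mathcal X$ with $|J|\le k$,*
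$$\big|\|w^j_f\|^2-\|f\|^2\big|\le\eta\|f\|^2+\zeta\|f_{J^c}\|_1^2 .$$

*If $K=2$, the following hold as well, also with the two links exchanged.*

4. *Let $J\subset[n]$ and $|J|\le L_n$. Then $\|G^q\|_J\le1+o(1)$ if $q$ is flat, and $\|G^q\|_J\le2+o(1)$ if $q$ is not concentrated.*
5. *For each $b$, at least $\sqrt n$ letters $a$ have $G^1_{(a,b),(a,b)}\ge1-o(1)$, and at most $k/2$ have $G^1_{(a,b),(a,b)}>0.9$.*

*Proof.* See Appendix A. ∎

The rest of the proof is deterministic. We fix a channel with these properties and take $n$ large.

**Lemma 2.9.** *Let $(S,S')-X-Y_j$ be a Markov chain with $X\sim P$, and put $d=\mathbb E\|P_{X|S,S'}-P_{X|S}\|^2$. Then*
$$I(S';Y_j|S)=c_j\big[d+O(\eta d+\zeta\,\ell(P))\big],\tag{2}$$
$$I(S';Y_j|S)=c_j\big[d+O(\delta\,\varepsilon(P))\big].\tag{3}$$

*Proof.* The left side is the mean divergence between the output laws of the two posteriors. Apply parts 2 and 3 of Lemma 2.8, with $J$ the set of the $k$ most likely letters. Each posterior has mean mass $\ell(P)$ outside $J$, which gives (2).

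The left side also equals $\mathbb E\phi_j(P_{X|S,S'})-\mathbb E\phi_j(P_{X|S})$. By parts 1 and 2, the function $\phi_j/c_j-\|\cdot\|^2$ is $O(\delta)$-Lipschitz for $\|\cdot\|_1$. Each posterior has mean $\ell_1$-distance $2\varepsilon(P)$ from the point mass at the most likely letter. This gives (3). ∎

From now on $K=2$. Let $I_b(p)=I(p\otimes e_b,\mathsf W_1)$ and $h_b(p)=\sum_ap_aG^1_{(a,b),(a,b)}$. Parts 2 and 3 give
$$I_b(p)=c_1\big[1+\delta_1h_b(p)-(1+O(\eta))\|p\|^2+O(\zeta)\big].\tag{4}$$

**Lemma 2.10.** *$C_j=c_j(1+\delta_j+o(\delta))$.*

*Proof.* If $p$ is not flat, (4) gives $I_b(p)<c_1$. If $p$ is flat, part 4 gives $h_b(p)\le1+o(1)$. For the lower bound, take $p$ uniform on $\lceil\sqrt n\rceil$ of the letters supplied by part 5, and note that $n^{-1/2}=o(\delta)$. The second link is symmetric. ∎

Assume now that $\gamma_1>\gamma_2$, so that $c_1>c_2$ and $\delta_1<\delta_2$. Fix $\sigma\in(0,\gamma_2/\gamma_1)$, and set $\nu=\sigma(1-\gamma_2/\gamma_1)$ and $\mu=(1-\sigma)\nu$.

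A *test triple* is a triple $(U,X_1,X_2)$ of finite random variables with $(U,X_1)$ independent of $X_2$. Write $p,q$ for the input laws, $\pi=P_{X_1|U}$ and $d=\mathbb E\|\pi-p\|^2$. Define
$$F=\frac{I(X_1;Y_1|U,X_2)}{C_1}+\frac{I(U,X_2;Y_2)-\mu I(U;Y_2)}{C_2},$$
$$\Delta=\begin{cases}\sqrt\eta\,d+\zeta\,\ell(p)&\text{if $q$ is concentrated,}\\ (\sigma\delta+\zeta)\,\varepsilon(p)&\text{otherwise.}\end{cases}$$

**Proposition 2.11** (Reduction to one letter). *For every $N$ and all independent $X_1^N,X_2^N$, there are test triples $(U_t,X_{1t},X_{2t})$ whose values $F_t,\Delta_t$ satisfy*
$$\frac{I(X_1^N;Y_1^N|X_2^N)}{C_1}+\frac{I(X_2^N;Y_2^N)}{C_2}\le\sum_{t=1}^N\big(F_t+O(\Delta_t)\big).$$
*The implied constant does not depend on $\sigma$.*

*Proof.* For a family $O=(O_t)$, let $T(O|S)=\sum_tH(O_t|S)-H(O|S)\ge0$ be its total correlation given $S$. Write $O_{\setminus t}$ for the family without its $t$-th member. Then
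$$T(O|S)=T(O_{\setminus t}|S)+I(O_{\setminus t};O_t|S).\tag{5}$$
If $S$ is itself a family on a disjoint index set, then
$$T(S\cup O)=T(S)+T(O)+I(S;O)=T(S)+\sum_tI(S;O_t)+T(O|S).\tag{6}$$
Independence of the inputs gives
$$\begin{aligned}I(X_1^N;Y_1^N|X_2^N)&=\sum_tI(X_{1t};Y_{1t}|X_{2t})-T(Y_1^N|X_2^N),\\ I(X_2^N;Y_2^N)&=\sum_tI(X_{2t};Y_{2t})+T(Y_2^N|X_2^N)-T(Y_2^N).\end{aligned}\tag{7}$$
We estimate these three total correlations. Put $\alpha=c_2/c_1$, which tends to $\gamma_2/\gamma_1<1$.

*Step 1: an auxiliary receiver.* Let $Z_t$ be fresh outputs of $\mathsf W_1$ for the inputs $(X_{1t},1)$. They do not involve $X_2^N$. Give the time slots i.i.d. labels $\lambda_t$, uniform on $[0,1]$ and independent of everything else. All information quantities below are conditioned on the labels.

Put $Z(s,u)=(Z_t:s<\lambda_t\le u)$ and $S=Z(0,\sigma)$. Let $U_t$ be $S_{\setminus t}$ together with its index set. Then $(U_t,X_{1t},X_{2t})$ is a test triple. Write $\mathcal E=c_1\sum_t\Delta_t$.

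The function $g(u)=T(Z(0,u))$ is a polynomial with $g(0)=0$. Differentiating in the inclusion probability of each slot and using (5) gives
$$g'(u)=\sum_tI\big(Z(0,u)_{\setminus t};Z_t\big).$$
This is nondecreasing in $u$, so $g$ is convex. Define
$$\Lambda=\sigma g'(\sigma)-g(\sigma)\ge0,\qquad B(u)=g(u)-g(\sigma)-(u-\sigma)g'(\sigma)\ge0 .$$
For $u\ge\sigma$, (6) gives
$$T(Z(\sigma,u)|S)=B(u),\qquad I(S;Z(\sigma,u))=g(u)-g(\sigma)-g(u-\sigma)\le\Lambda+B(u).\tag{8}$$
The inequality bounds $g(u-\sigma)$ from below by the tangent at $\sigma$.

*Step 2: inserting $S$ into the outputs.* Condition on $X_2^N=x_2^N$. This does not change the law of $(X_1^N,Z^N)$. Put
$$\rho_{jt}=1-\sigma c_1/c_j+(-1)^j\sqrt\eta\;\mathbb 1\{q_t\text{ is concentrated}\}\in[0,1-\sigma].$$
Let $O^j=(Y_{jt}:\sigma<\lambda_t\le\sigma+\rho_{jt})$. We turn $Y_j^N$ into $S\cup O^j$ one slot at a time. If $R$ denotes the current observations in the other slots, then by (5) the step at $t$ changes the total correlation by
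$$\sigma I(R;Z_t)-(1-\rho_{jt})I(R;Y_{jt}).\tag{9}$$

If $q_t$ is not concentrated, (3) shows that (9) is $O(c_1\sigma\delta\,\varepsilon(p_t))$. If $q_t$ is concentrated, (2) shows that (9) equals
$$c_j\big((-1)^j\sqrt\eta+O(\eta)\big)\,\mathbb E\|P_{X_{1t}|R}-p_t\|^2+O(c_1\zeta\,\ell(p_t)).$$
The first term is nonnegative for $j=2$ and nonpositive for $j=1$. Hence
$$T(Y_2^N)\le T(S\cup O^2)+O(\mathcal E),\qquad T(Y_1^N)\ge T(S\cup O^1)-O(\mathcal E).$$

For $R=U_t$, the same estimates show that (9) is $O(c_1\Delta_t)$ in absolute value. With (6), this gives
$$\begin{aligned}T(S\cup O^j)&=g(\sigma)+\sum_t\rho_{jt}I(U_t;Y_{jt})+T(O^j|S)\\&=\sum_tI(U_t;Y_{jt})-\Lambda+T(O^j|S)+O(\mathcal E).\end{aligned}$$

*Step 3: the correlation left after $S$.* Put $u_1=1-2\sqrt\eta$ and $u_2=\alpha+2\sqrt\eta$. We turn $O^j$ into $Z(\sigma,u_j)$ one slot at a time. The step at $t$ changes the total correlation given $S$ by
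$$(u_j-\sigma)I(R;Z_t|U_t)-\rho_{jt}I(R;Y_{jt}|U_t).$$
We have $(u_2-\sigma)c_1\ge\rho_{2t}c_2+\sqrt\eta\,c_1$ and $u_1-\sigma\le\rho_{1t}-\sqrt\eta$. So (2) and (8) give
$$T(O^2|S)\le B(u_2)+O(\mathcal E),\qquad T(O^1|S)\ge B(u_1)-O(\mathcal E).$$

Since $B$ is convex and $B(\sigma)=0$, we have $B(u_2)\le\frac{u_2-\sigma}{u_1-\sigma}B(u_1)$. Moreover,
$$\frac{C_2}{C_1}-\frac{u_2-\sigma}{u_1-\sigma}\to\frac{\nu}{1-\sigma}>\nu,\qquad 1-\frac{C_2}{C_1}\to\frac\nu\sigma>\nu .$$
Neither $\Lambda$ nor $B$ depends on $x_2^N$. Combining Steps 2 and 3 and averaging over $x_2^N$ therefore yields
$$\begin{aligned}\frac{T(Y_2^N|X_2^N)}{C_2}-\frac{T(Y_1^N|X_2^N)}{C_1}\le{}&\sum_t\Big(\frac{I(U_t;Y_{2t}|X_{2t})}{C_2}-\frac{I(U_t;Y_{1t}|X_{2t})}{C_1}\Big)\\&-\frac{\nu\,(\Lambda+B(u_1))}{C_2}+O(\mathcal E/c_1).\end{aligned}\tag{10}$$

*Step 4: the unconditional term.* We no longer condition on $X_2^N$. Let $O=(Y_{2t}:\lambda_t>\sigma)$. By (5) and (6),
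$$T(Y_2^N)\ge T(O)\ge(1-\sigma)\sum_tI(U_t;Y_{2t})-I(S;O).$$
As $S$ is independent of $X_2^N$, we have $I(S;O)\le I(S;O|X_2^N)$.

For each $x_2^N$, turn $O$ into $Z(\sigma,u_1)$ one slot at a time. The step at $t$ changes the mutual information with $S$ by
$$(u_1-\sigma)I(U_t;Z_t|R)-(1-\sigma)I(U_t;Y_{2t}|R).$$
This is at least $-O(c_1\zeta\,\ell(p_t))$ by (2), because $\alpha$ is bounded away from $1$. Thus (8) gives $I(S;O)\le\Lambda+B(u_1)+O(\mathcal E)$. Since $T(Y_2^N)\ge\nu T(Y_2^N)$, we obtain
$$T(Y_2^N)\ge\mu\sum_tI(U_t;Y_{2t})-\nu\,(\Lambda+B(u_1))-O(\mathcal E).\tag{11}$$

Insert (10) and (11) into (7). The terms $\Lambda+B(u_1)$ cancel, and the single-letter terms add up to $\sum_tF_t$. ∎

**Proposition 2.12** (Strict optimality on one letter). *Every test triple satisfies*
$$F\le\begin{cases}1-\dfrac{\mu\,d}{2\ln n}-\dfrac{\delta_1\,\ell(p)}{1000}&\text{if $q$ is concentrated,}\\[2mm] 1-\dfrac{\delta_1\,\varepsilon(p)}4&\text{otherwise.}\end{cases}$$

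*Proof.* See Appendix B. ∎

*Proof of Theorem 2.3.* Choose the constant $\sigma$ so small that the term $O(\sigma\delta)$ in Proposition 2.11 is at most $\delta_1/8$. We have $\sqrt\eta=o(1/\ln n)$ and $\zeta=o(\delta)$. Proposition 2.12 therefore gives $F_t+O(\Delta_t)\le1$ for every $t$, once $n$ exceeds a threshold that does not depend on $N$.

By Fano's inequality, every achievable pair satisfies (1). Time division achieves (1), and Lemma 2.10 gives the values of $C_j$. ∎

## 3. Equal Output Alphabets

The hypothesis $\gamma_1\ne\gamma_2$ cannot be removed.

**Theorem 3.1** (Gain from rate splitting). *Let $K=2$ and $\gamma_1=\gamma_2$. Under Assumptions 2.1 and 2.2, w.h.p. some achievable pair satisfies $R_1/C_1+R_2/C_2\ge1+\delta_1/100$.*

*Proof.* Write $c=c_1=c_2$. Fix a small $\epsilon>0$, and put $\tau=1-\epsilon$ and $\beta=0.55$. Call three inputs of the form $(a,1)$ a *good triple* if the restriction of $(G^1,G^2)$ to them is within distance $\epsilon^2$ of
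$$\big(\tau\,\mathrm{Id},\ \beta(\mathbf 1\mathbf 1^\top-\mathrm{Id})\big).$$
Such letters are unusually informative for receiver 1 and unusually similar to each other for receiver 2.

We first find many disjoint good triples. Let $N_1$ count the good triples, and let $N_2$ count ordered pairs of intersecting good triples, equal ones included. Put $\theta_i=i(1-\tau^2/2)-\binom i2\beta^2$. For small $\epsilon$, the least of $\theta_1,\theta_2,\theta_3$ is $\theta_1=\frac12+\epsilon-\frac12\epsilon^2$.

Lemma A.1 gives $\mathbb EN_1\ge n^{\theta_3-o(1)}$. Two good triples sharing $i$ letters prescribe $6-i$ diagonal entries near $\tau$ and $6-\binom i2$ symmetric pairs of entries near $\beta$. The same lemma therefore gives
$$\mathbb EN_2\le\sum_{i=1}^3n^{2\theta_3-\theta_i+O(\epsilon^2)}\le(\mathbb EN_1)^2\,n^{-1/2-\epsilon/2}.$$
Disjoint triples are independent, so $\mathrm{Var}[N_1]\le\mathbb EN_2$. By the inequalities of Chebyshev and Markov, $N_1^2/N_2\ge\sqrt n$ w.h.p. Turán's theorem then supplies $\lceil\sqrt n\rceil$ disjoint good triples. The same holds with the links exchanged.

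Let $Q$ be a uniform time-sharing variable on $\{1,2\}$. If $Q=1$, let $U_1$ be uniform over the chosen triples and $X_1$ uniform within $U_1$. Let $U_2=X_2$ equal $2$ with probability $\epsilon$, and $1$ otherwise. If $Q=2$, exchange the roles. Parts 1–3 of Lemma 2.8 give, up to errors $O(c\epsilon\delta)+o(c\delta)$,
$$\begin{aligned}I(X_1;Y_1|U_1,U_2,Q=1)&=\tfrac23c\,(1+\delta_1),\\ I(U_1,U_2;Y_1|Q=1)&=\tfrac13c\,(1+\delta_1),\\ I(U_1,U_2;Y_2|Q=1)&=\tfrac13c\,(1+2\beta\delta_1).\end{aligned}$$

We use the Han–Kobayashi scheme [3] with successive decoding. Each user sends a public message of rate $R_0$ and a private message of rate $R_{\rm p}$. Both receivers decode both public messages first. This succeeds if, for all $i,j$,
$$R_{\rm p}<I(X_j;Y_j|U_1,U_2,Q),\qquad 2R_0<I(U_1,U_2;Y_j|Q),\qquad R_0<I(U_i;Y_j|U_{3-i},Q).$$
By (3), the last bound is $\frac c6(1+2\epsilon(1-\epsilon)+o(1))$. The middle bound limits $R_0$ to $\frac c6(1+o(1))$, so the last one is inactive.

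The sum rate can therefore approach
$$c\big[1+(\tfrac56+\tfrac\beta3)\,\delta_1\big]=c\big[1+\tfrac{61}{60}\,\delta_1\big],$$
up to the stated errors. Lemma 2.10 completes the proof for small $\epsilon$. ∎

## 4. Any Number of Users

**Theorem 4.1** (Asymptotic capacity region). *Fix $K\ge2$. Under Assumptions 2.1 and 2.2, w.h.p. $C_j=c_j(1+O(\delta))$ for all $j$, and every achievable tuple satisfies*
$$\sum_{j=1}^K\frac{R_j}{C_j}\le1+O(\delta).$$
*This remains true if every transmitter knows all messages.*

*Proof.* Take $S'=X$ and $S$ constant in (3). Since $\varepsilon(P)\le1-\|P\|^2$, we get
$$I(P,\mathsf W_j)=(1+O(\delta))\,c_j\,(1-\|P\|^2)\quad\text{for all }P.\tag{12}$$
This gives the value of $C_j$.

Order the users so that $c_1\ge\dots\ge c_K$. Fix $j<K$ and any law of $X^N$. Keep each output of receiver $j$ independently with probability $u$. As in Step 1 above, the retained information about $X^N$ is linear in $u$ minus a convex function, and it vanishes at $u=0$. At $u=c_{j+1}/c_j$ it is therefore at least $u\,I(X^N;Y_j^N)$.

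Replace these thinned outputs by those of receiver $j+1$, one slot at a time. Each step changes the information by
$$I(X_t;Y_{j+1,t}|R)-u\,I(X_t;Y_{jt}|R),$$
which is $O(c_{j+1}\delta)$ by (12). Hence
$$\frac{I(X^N;Y_j^N)}{c_j}\le\frac{I(X^N;Y_{j+1}^N)}{c_{j+1}}+O(N\delta).\tag{13}$$

For independent messages $M_j$, Fano's inequality bounds $NR_j$ by
$$I(X^N;Y_j^N|M_{>j})-I(X^N;Y_j^N|M_{\ge j}),$$
up to a term that is sublinear in $N$. Divide by $c_j$, sum over $j$, and apply (13) conditionally on $M_{>j}$. The sum telescopes to at most $I(X^N;Y_K^N)/c_K+O(N\delta)\le N(1+O(\delta))$. ∎

For $K=2$ and $\gamma_1=\gamma_2$, Theorem 3.1 shows that the order of the error term is attained.

## 5. Conclusion and Discussion

For two users with large input alphabets and proportional output alphabets of different relative sizes, almost every interference channel has the time-division triangle as its capacity region. Computing the region then reduces to computing $2n$ ordinary Shannon capacities. The conclusion rests on fluctuations of the channel matrix that are invisible in the first-order limit. When the output sizes are equal, the same fluctuations make time division suboptimal.

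We have not determined the exact region for equal output sizes or for more than two users. The proof also needs very large $n$, and it would be useful to know at which alphabet sizes the phenomenon sets in.

## Appendix A: Estimates for the random channel

An event is *overwhelming* if its complement has probability smaller than every power of $1/n$.

By Assumption 2.1 there is a level $b_n=n^{o(1)}$ such that the event that all weights are at most $b_n$ is overwhelming. Conditioning on it keeps the weights i.i.d., and changes their mean and variance by less than every power of $1/n$. We may therefore assume $V\le n^{o(1)}$ and, after scaling, $\mathbb E[V]=1$.

Put $\chi_{x,y}=(V_{x,y}-1)/\sqrt v$ and
$$z^j_{x,i}=\sqrt{m_j/m}\sum_{y:\,y_j=i}\chi_{x,y},\qquad \bar z^j_x=\frac1{m_j}\sum_iz^j_{x,i}.$$
For fixed $j$, the $z^j_{x,i}$ are i.i.d. They have mean $0$, variance $1$, third moment $O(n^{-1/2})$ and sub-Gaussian norm $n^{o(1)}$. By definition,
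$$w^j_x=\frac{z^j_x-\bar z^j_x\mathbf 1}{\sqrt{m_j}\,\big(1+\sqrt{2c_j}\,\bar z^j_x\big)}.\tag{14}$$
Hoeffding's inequality shows that, overwhelmingly, $|z^j_{x,i}|\le n^{o(1)}$ and $|\bar z^j_x|\le n^{-1/2+o(1)}$ for all indices. Since $c_j=O(1/n)$, it follows that
$$\langle w^j_x,w^j_{x'}\rangle=\langle z^j_x,z^j_{x'}\rangle/m_j+O(n^{-1+o(1)}).\tag{15}$$

**Lemma A.1** (Moderate deviations). *Let $J\subset\mathcal X$ have fixed size, and let $G_J$ be the tuple of the restrictions of $G^1,\dots,G^K$ to $J$. For every fixed tuple $A$ of symmetric matrices with $\|A\|=1$, and all fixed $\tau,\rho>0$,*
$$\mathbb P[\langle G_J,A\rangle>\tau]=n^{-\tau^2/2+o(1)},\qquad \mathbb P[\|G_J\|>\tau]\le n^{-\tau^2/2+o(1)},$$
$$\mathbb P[\|G_J-\tau A\|<\rho]\ge n^{-\tau^2/2-o(1)}.$$

*Proof.* Let $\Pi_j$ be the orthogonal projection of $\mathbb R^{\mathcal Y}$ onto the functions of $y_j$. Put $\Gamma=\sum_jm_j^{-1/2}A_j\otimes\Pi_j$, and let $\chi$ collect the variables $\chi_{x,y}$ with $x\in J$. By (15), overwhelmingly,
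$$\sqrt{2\ln n}\,\langle G_J,A\rangle=\chi^\top\Gamma\chi-\mathrm{Tr}\,\Gamma+o(1).$$
Since $\mathrm{Tr}\,\Pi_i\Pi_j=1$ for $i\ne j$, we have $\|\Gamma\|^2=1+O(1/n)$. The squared diagonal entries of $\Gamma$ sum to $O(1/n)$. By Hoeffding's inequality, the centred diagonal contribution is overwhelmingly $o(1)$.

What remains is the martingale $M=\sum_i\chi_i\xi_i$, where $\xi=2\Gamma^-\chi$ and $\Gamma^-$ is the strictly lower triangular part of $\Gamma$. The $\Pi_j$ have nonnegative entries, so entrywise comparison gives $\|\Gamma^-\|_{\rm op}=O(n^{-1/2})$. By the inequalities of Hoeffding and Hanson–Wright [16], overwhelmingly,
$$\max_i|\xi_i|\le n^{-1/3},\qquad \big|\|\xi\|^2-2\big|\le n^{-1/3}.$$

Stop $M$ just before some $|\xi_i|$ exceeds $n^{-1/3}$ or the running sum of the $\xi_i^2$ exceeds $2+n^{-1/3}$. Overwhelmingly this changes nothing. For $\lambda=s\sqrt{(\ln n)/2}$ with $s\ne0$ fixed, each increment has conditional log-moment generating function $(1+o(1))\lambda^2\xi_i^2/2$.

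The associated exponential martingale has mean one. This first gives $\mathbb Ee^{\lambda M}\le e^{(1+o(1))\lambda^2}$. By Cauchy–Schwarz and this bound at $2\lambda$, the complement of the overwhelming event contributes only $o(1)$ to that mean. So the matching lower bound holds too, and
$$\frac{\ln\mathbb Ee^{\lambda M}}{\ln n}\to\frac{s^2}2 .$$
The Gärtner–Ellis theorem [17] gives the first claim.

The second claim follows from the first by a finite net of directions. For the third, observe that $\langle G_J,A\rangle>\tau$ and $\|G_J-\tau A\|\ge\rho$ together imply $\|G_J\|^2>\tau^2+\rho^2$. By the second claim, this event is negligible compared with the event in the first. ∎

*Proof of Lemma 2.8.*

*Part 1.* Apply Lemma A.1 with $\tau^2>4K$ and take a union bound over pairs of inputs.

*Part 2.* Put $s_P=\sqrt{2c_jm_j}\,w^j_P$. Its entries are at most $\sqrt{c_j}\,n^{o(1)}$ in absolute value. So all output probabilities equal $(1+O(n^{-1/3}))/m_j$, and Taylor's formula gives the claim about divergences.

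Next, $\phi_j(P)$ is the average over $i$ of $\psi(s_{P,i})$, where
$$\psi(s)=(1+s)\ln(1+s)-s=\tfrac12s^2-\tfrac16s^3+O(s^4),$$
and the remainder has derivative $O(|s|^3)$. The quadratic term gives $c_j\|w^j_P\|^2$.

By Hoeffding's inequality after truncation, all averages $m_j^{-1}\sum_iz^j_{x,i}z^j_{x',i}z^j_{x'',i}$ are overwhelmingly $O(n^{-1/2+o(1)})$. By (14), the cubic term is thus a cubic form in $P$ with coefficients $O(c_jn^{-1+o(1)})$. The remainder and its partial derivatives are $O(c_j^2n^{o(1)})$. Both bounds are $o(c_j\zeta)$.

*Part 3.* We use [16, Theorem 4.6.1]. It says that an $m'\times s$ matrix with independent standardized entries of sub-Gaussian norm at most $b$ has all singular values within $O(b^2(\sqrt s+t))$ of $\sqrt{m'}$, with probability at least $1-2e^{-t^2}$.

Take $s=2k$, let $t^2$ be a large multiple of $k\ln n$, and apply a union bound over supports. With (14), this gives $\|w^j_f\|=(1+O(n^{-1/7}))\|f\|$ for all $f$ with at most $2k$ nonzero entries.

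For general $f$ we use the block decomposition of [18]. Split $f_{J^c}$ into blocks $f_1,f_2,\dots$ of size $k$, in decreasing order of magnitude. Then $\sum_{i\ge2}\|f_i\|\le\|f_{J^c}\|_1/\sqrt k$. Applying the sparse estimate to $f_J+f_1$ and to each remaining block gives
$$\big|\|w^j_f\|-\|f\|\big|=O\big(n^{-1/7}\|f\|+\|f_{J^c}\|_1/\sqrt k\big).$$
Passing to squares gives the claim, because $n^{-1/7}=o(\eta)$ and $1/(\eta k)=o(\zeta)$.

*Part 4.* Fix $L$ and $\tau>1$. For $J\subset[n]$ with $|J|\le L$, call $b$ *exceptional* if $\|G_{J\times\{b\}}\|>\tau$. These events are independent over $b$, and each has probability at most $n^{-\tau^2/2+o(1)}$.

For some $\rho>0$, Chernoff's bound shows that overwhelmingly every $J$ has at most $n^{1/2-\rho}$ exceptional letters. By Cauchy–Schwarz, a flat $q$ gives them mass $o(1)$. Part 1 and the triangle inequality then give $\|G^q\|_J\le\tau+o(1)$.

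For $\tau=2$, the probability that some $J$ has $L+1$ exceptional letters is at most $n^{L-(L+1)+o(1)}$. A non-concentrated $q$ gives mass $o(1)$ to any $L$ letters, so $\|G^q\|_J\le2+o(1)$ w.h.p. Finally, let $L\to\infty$, and $\tau\downarrow1$ in the flat case, sufficiently slowly.

*Part 5.* For each $b$, the number of $a$ with $G^1_{(a,b),(a,b)}>\tau$ is binomial with mean $n^{1-\tau^2/2+o(1)}$. Apply Chernoff's bound for $\tau\uparrow1$ and for $\tau=0.9$. ∎

## Appendix B: Proof of Proposition 2.12

Throughout, "part $i$" refers to Lemma 2.8.

**Lemma B.1.** *For all $b$ and $p$, $\ I_b(p)\le C_1\big(1-\delta_1\ell(p)/100\big)$.*

*Proof.* Let $p^*$ maximize $I_b$. We may assume $I_b(p^*)>C_1(1-\delta_1/100)$, as otherwise there is nothing to prove. Then (4) shows that $p^*$ is flat. By (4) and parts 3 and 4, the vector $w^*=w^1_{p^*\otimes e_b}$ satisfies $\|w^*\|^2\le\delta_1/50$.

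Let $D_a$ be the divergence of row $(a,b)$ of $\mathsf W_1$ from the output law of $p^*$. The optimality conditions for capacity give $D_a\le C_1$ for all $a$. Since $D_a$ is a Bregman divergence of $\phi_1$, part 2 gives
$$D_a=c_1\big(\|w^1_{(a,b)}-w^*\|^2+O(\zeta)\big).$$

By part 3, the sum of $\langle w^1_{(a,b)},w^*\rangle^2$ over any $k$ letters is at most $2\|w^*\|^2$. So only $O(1/\delta)=o(k)$ of these inner products exceed $\delta_1/100$ in absolute value. With part 5, all but at most $k$ letters therefore satisfy
$$D_a\le c_1\big(1+0.94\,\delta_1+O(\zeta)\big)\le C_1(1-\delta_1/100).$$
The lemma follows from $I_b(p)\le\sum_ap_aD_a$. ∎

### 1. The case of concentrated $q$

Put $F_0=I(X_1;Y_1|X_2)/C_1+I(X_2;Y_2)/C_2$. Then
$$F-F_0=\frac{I(U;Y_2|X_2)}{C_2}-\frac{I(U;Y_1|X_2)}{C_1}-\frac{\mu I(U;Y_2)}{C_2}.$$
Apply (2) to each term, using $\ell(p\otimes q)\le\ell(p)+\varepsilon(q)$. This gives
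$$F-F_0\le-\mu\|q\|^2d+O(\eta d)+O\big(\zeta(\ell(p)+\varepsilon(q))\big).$$
Since $\|q\|^2>1/\ln n$, it suffices to prove
$$F_0\le1-\delta_1\big(\ell(p)+\varepsilon(q)\big)/500.\tag{16}$$

Write $s=\|p\|^2$. By (2), $I(X_2;Y_2)/C_2=s(1-\|q\|^2)+O(\eta s+\zeta)$. Together with (4), this gives
$$F_0\le1+\delta_1\Big(\sum_bq_bh_b(p)-1\Big)-\tfrac12s\|q\|^2+o(\delta).\tag{17}$$
If $p$ is not flat, then $s\|q\|^2\gg\delta$ and (16) follows.

Let $p$ be flat. Let $b^*$ maximize $h_b(p)$, and put $\epsilon=1-q_{b^*}\ge\varepsilon(q)$. Part 4, with the links exchanged and $|J|=2$, gives $h_{b^*}(p)\le1+o(1)$ and $h_b(p)\le3/4$ for $b\ne b^*$.

If $s\ge\delta_1/100$, then (17) gives
$$F_0\le1-\delta_1\Big(\frac\epsilon4+\frac{(1-\epsilon)^2}{200}\Big)+o(\delta)\le1-\frac{\delta_1}{200}+o(\delta),$$
which implies (16).

If $s<\delta_1/100$, parts 2 and 3 give
$$I(X_2;Y_2)\le\sum_bq_b\,D\big((p\otimes e_b)\mathsf W_2\,\big\|\,(p\otimes e_{b^*})\mathsf W_2\big)\le\epsilon\,C_2\,\delta_1/10 .$$
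Also $I_b(p)\le C_1(1-\delta_1/5)$ for $b\ne b^*$, by (4). Using Lemma B.1 for $b^*$, we obtain
$$F_0\le(1-\epsilon)\big(1-\delta_1\ell(p)/100\big)+\epsilon\,(1-\delta_1/10).$$
This again implies (16).

### 2. The case of non-concentrated $q$

We bound the larger quantity $\bar F$ obtained from $F$ by setting $\mu=0$. Let $a$ be the most likely letter of $p$, and put $\epsilon=\varepsilon(p)$. Define
$$A_2=\mathbb E[\pi\pi^\top],\qquad A_1=\mathrm{diag}(p)-A_2,\qquad A=\delta_1A_1\oplus\delta_2A_2,\qquad G^q=G^{1,q}\oplus G^{2,q}.$$
Part 2 gives
$$\bar F=\sum_j\frac{c_j}{C_j}\big(\mathrm{Tr}A_j+\delta_j\langle G^{j,q},A_j\rangle\big)-\frac{c_2}{C_2}\|w^2_{p\otimes q}\|^2+r.\tag{18}$$
Here $r=O(\zeta)$, and $r$ differs by $O(\zeta\epsilon)$ from its value for $X_1\equiv a$. By Lemma 2.10 and part 3,
$$\bar F\le1+\langle G^q,A\rangle-\mathrm{Tr}A-\tfrac12\|p\|^2\|q\|^2+o(\delta).\tag{19}$$

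The matrices $A_j$ are positive semidefinite and add up to $\mathrm{diag}(p)$. So the eigenvalues of $A_1\oplus A_2$ lie in $[0,1-\epsilon]$ and sum to $1$. It follows that $\mathrm{Tr}A\ge\delta_1$ and $\|A\|_{\rm op}\le\mathrm{Tr}A-\delta_1\epsilon$. Since $\|A\|^2\le\|A\|_{\rm op}\mathrm{Tr}A$, we get
$$\|A\|\le\mathrm{Tr}A-\tfrac12\delta_1\epsilon,\qquad \|A\|\le\delta_2\sqrt{1-\epsilon}.\tag{20}$$

We bound $\langle G^q,A\rangle$ by Maurey's sampling argument. If $(X,X')$ has joint law $A_2$, then
$$A_1=\tfrac12\mathbb E\big[(e_X-e_{X'})(e_X-e_{X'})^\top\big],\qquad A_2=\tfrac12\mathbb E\big[e_Xe_{X'}^\top+e_{X'}e_X^\top\big].$$
Averaging $\lfloor L_n/2\rfloor$ independent samples gives a random $\hat A$ that involves at most $L_n$ letters. It satisfies $\mathbb E\hat A=A$ and $\mathbb E\|\hat A-A\|=O(\delta/\sqrt{L_n})$. Part 4 now yields
$$\langle G^q,A\rangle\le\varrho\|A\|+o(\delta),\tag{21}$$
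where $\varrho=1$ if $q$ is flat and $\varrho=2$ otherwise.

*Suppose that $q$ is not flat.* If $p$ is concentrated, then $\|p\|^2\|q\|^2\gg\delta$. If it is not, then $1-\epsilon=o(1)$, and $\|A\|=o(\delta)$ by (20). In both cases (19) and (21) give $\bar F\le1-\delta_1/2$.

*Suppose that $q$ is flat.* Then (19)–(21) give $\bar F\le1-\frac12\delta_1\epsilon+o(\delta)$. This proves the claim for $\epsilon\ge\epsilon_0$, for any fixed $\epsilon_0>0$.

For smaller $\epsilon$ we compare with the value of $\bar F$ at $X_1\equiv a$. Write this value as
$$\bar F_a=I(e_a\otimes q,\mathsf W_2)/C_2=1-\beta\delta .$$
By the definition of $C_2$ we have $\beta\ge0$. Applying (19) to $X_1\equiv a$, and using $G^{2,q}_{a,a}\le1+o(1)$, gives
$$1-G^{2,q}_{a,a}\le O(\beta)+o(1),\qquad \|q\|^2\le(O(\beta)+o(1))\,\delta .$$
Part 4 with $|J|\le3$ then shows that every entry of $G^q$ other than $G^{2,q}_{a,a}$ is $O(\sqrt\beta)+o(1)$.

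Put $\epsilon'=1-(A_2)_{a,a}\in[\epsilon,2\epsilon]$. Then $\mathrm{Tr}A_1\le\epsilon'$, and the entries of $A_1$ and of $A_2-e_ae_a^\top$ have absolute sums $O(\epsilon)$. Writing $p=(1-\epsilon)e_a+\epsilon p'$ and using part 3, we also have
$$\|w^2_{e_a\otimes q}\|^2-\|w^2_{p\otimes q}\|^2\le O\big(\epsilon(\|q\|^2+\zeta)\big).$$

Subtract the two instances of (18), using $c_j/C_j=1-\delta_j+o(\delta)$. This gives
$$\begin{aligned}\bar F-\bar F_a&\le(\delta_2-\delta_1)\mathrm{Tr}A_1-\delta_2\epsilon'+\big(O(\sqrt\beta+\beta)+o(1)\big)\delta\epsilon\\&\le-\delta_1\epsilon+\big(O(\sqrt\beta+\beta)+o(1)\big)\delta\epsilon .\end{aligned}$$
If $\epsilon_0$ is small enough, then $O(\sqrt\beta+\beta)\,\epsilon\le\beta+O(\epsilon^2)$ for all $\epsilon\le\epsilon_0$. After decreasing $\epsilon_0$ if necessary, we conclude that
$$\bar F\le1-\delta_1\epsilon+O(\delta\epsilon^2)+o(\delta)\,\epsilon\le1-\delta_1\epsilon/4 .\qquad∎$$
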